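# What the quasi–posterior knows in $\sqrt[3]{n}$ problems: an asymptotic pivot and sharp variance bounds for Laplace estimators

Claude

*Autonomous unpublished manuscript*

In $\sqrt[3]{n}$ problems the quasi–posterior behind a Laplace estimator does not approximate the estimator's distribution. We show that it nevertheless yields confidence limits. Moving it along a deterministic flow produces a statistic that is exactly uniform in the Gaussian process limit model, in every dimension. Given negligible bias and consistent estimates of the Hessian and covariance kernel, the resulting intervals are asymptotically exact and need no simulated critical values. This holds for a scalar parameter at every divergence rate of the input parameter $\alpha_n$. It holds for linear combinations of a vector parameter, with a truncation, if $\alpha_n/\sqrt[3]{n}$ has a finite limit. The same flow gives sharp variance bounds. For a scalar parameter and negligible bias, the nominal 95% normal interval has asymptotic coverage of at least 93.7%, however large $\alpha_n$ is. With two parameters its coverage can be arbitrarily close to zero, but a closed form standard error restores the guarantee.

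Keywords and Phrases: Laplace Estimation; Cube Root Asymptotics; Conditional Inference; Stein Identity.

JEL Classification Codes: C12; C13; C14.

## 1. Motivation

This paper shows how to read confidence limits off the quasi–posterior in $\sqrt[3]{n}$ problems. Let $L_n(\theta)=n^{-1}\sum_{i=1}^n g_i(\theta)$ be an objective function of the kind studied by Kim and Pollard (1990), whose expectation $Q$ is maximized at $\theta_0\in\mathbb R^d$. Jun, Pinkse, and Wan (JPW 2015) replace the maximizer of $L_n$ with

$$\hat\theta=\int\theta\hat\mu(\theta)d\theta,\qquad \hat\mu(\theta)\propto\pi(\theta)\exp\{\alpha_n^2L_n(\theta)\},\tag{1}$$

where $\pi$ is a quasi prior and $\alpha_n\to\infty$. The limit distribution depends on $V=-\partial_{\theta\theta^\intercal}Q(\theta_0)$, on a covariance kernel $H$, and on the limit of $\beta_n=\sqrt{\alpha_n^3/n}$. It is normal if $\beta_n\to0$, of Chernoff type if $\beta_n\to\infty$, and a ratio of integrals of an exponentiated Gaussian process in between.

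In regular problems, the quasi–posterior delivers confidence intervals, directly or after a sandwich correction (Chernozhukov and Hong, 2003). JPW observe that here it does not match the limit distribution, and they obtain critical values by simulating Gaussian processes. Indeed, unless $\beta_n\to0$, the shape of $\hat\mu$ remains random and rough in the limit. We ask whether $\hat\mu$ can nevertheless be converted into correct confidence limits by an explicit formula.

It can. Let $d=1$, let $\hat F$ be the distribution function of $\hat\mu$, and let $\hat\kappa$ be consistent for $\kappa=H(1,1)/V$. Put $\lambda_n=2n/(\alpha_n^2\hat\kappa)$ and

$$\hat P(\tau)=\frac{\int_0^\infty e^{-\lambda_nJ(s,\tau)}ds}{\int_{-\infty}^\infty e^{-\lambda_nJ(s,\tau)}ds},\qquad J(s,\tau)=\int\Big[\log\big\{\hat F(\theta)+e^s\big(1-\hat F(\theta)\big)\big\}-s\mathbb 1(\theta<\tau)\Big]d\theta.\tag{2}$$

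Then $\hat P$ is a distribution function. If the smoothing bias is negligible, $\hat P(\theta_0)$ is asymptotically uniform in all three regimes, so the quantiles of $\hat P$ are asymptotically exact confidence limits. If $\beta_n\to0$ they agree with the normal limits to first order. If $\beta_n\to\infty$ the limiting interval has random length, and the ratio of this length to that of the Chernoff interval tends to $2^{-1/3}$ as the confidence level tends to one.

The identity behind (2) holds in every dimension. For $d\ge2$ we prove validity of its sample version, with truncated integrals, when $\beta_n$ has a finite limit.

The same identity tells us what happens if one uses the normal approximation when $\alpha_n$ is too large, which JPW warn against. In the scalar case, the variance of the limit distribution is proportional to the expected Gini mean difference of the limiting quasi–posterior. We show that it never exceeds the normal–theory variance, and that 2.06 normal–theory standard errors give asymptotic coverage of at least 95% if the bias is negligible. For $d\geq2$ the normal approximation still bounds the expected quadratic loss in the $V$ metric, but it can understate the variance of a single coefficient by any factor. We give a sharp replacement.

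Existing methods take other routes. Jun, Pinkse, and Wan (2017) and Han, Kobayashi, and Sugasawa (2026) also simulate Gaussian processes, Cattaneo, Jansson, and Nagasawa (2020) reshape the bootstrap, and Takatsu and Kuchibhotla (2025) split the sample. For monotone functions, Banerjee and Wellner (2001) invert a likelihood ratio and Chakraborty and Ghosal (2021) recalibrate credible intervals, both using simulated quantiles. The last three methods do not require an estimate of $V$, whereas ours, like JPW's, does. We know of no earlier pivot with an explicit distribution across the three regimes, nor of a coverage guarantee for the normal interval outside the normal regime.

Several of our tools have precedents. Conditioning on an orbit goes back to Fisher (1934), and Rotskoff and Vanden-Eijnden (2019) weight the points of a trajectory much as we do. Our flow is the replicator equation of a zero–sum game (Akin and Losert, 1984). For $d=1$ it is a version of the transformations of Brownian motion in Donati-Martin, Matsumoto, and Yor (2001) and Hariya (2024). Cruzeiro (1983) treats changes of Gaussian measure under flows in general. What is new is that for this particular flow the change of measure is a function of the Laplace estimator's own estimation error along the path.

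For the variance bounds we use the tilt symmetry of Schulz, Villain, Brézin, and Orland (1988) and a subharmonicity argument in the spirit of Jessen and Tornehave (1945) and Herman (1983). The step from a Stein identity to convex and tail bounds is familiar (Nourdin and Viens, 2009; Saumard, 2019). Groeneboom (2011) has related identities for the variance of Chernoff's distribution.

Section 2 gives the intuition. Section 3 states the identities in the limit model and section 4 turns them into confidence limits. Section 5 concerns normal approximations and section 6 gives applications. All proofs are in the appendices.

## 2. Sketch

The argument in this section is heuristic. Let $d=1$, $H(1,1)=V=1$, and $\beta_n\to\beta\in(0,\infty)$. In the variable $t=\alpha_n(\theta-\theta_0)$ the quasi–posterior converges to

$$\mu(t)\propto\exp\{\beta\mathbb G(t)-t^2/2\},$$

where $\mathbb G$ is a two–sided Brownian motion. The mean $m$ of $\mu$ is the rescaled estimation error. Since $\mathbb G'$ is white noise, the formal log density of the random function $\log\mu$ is

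$$-\frac1{2\beta^2}\int\big\{(\log\mu)'(t)+t\big\}^2dt.\tag{3}$$

Now reweight $\mu$ by rank. That is, let $\partial_z\log\mu_z=2F_z-1$, where $F_z$ is the distribution function of $\mu_z$ and $\mu_0=\mu$. This multiplies all odds $(1-F)/F$ by $e^z$, and it can be done without knowing $\theta_0$. Comparing two ranks is an antisymmetric operation, so the flow has Jacobian one. Moreover $\partial_z(\log\mu_z)'=2\mu_z$, so (3) changes at the rate

$$-\frac2{\beta^2}\int\{\mu_z'(t)+t\mu_z(t)\}dt=-\frac{2m_z}{\beta^2},$$

where $m_z$ is the mean of $\mu_z$. The rough term has integrated to zero.

Hence, given the orbit, the position on it has density proportional to $\exp(-2\beta^{-2}\int_0^zm_ydy)$. Each $m_y$ is an observed mean minus a multiple of $\theta_0$, so this is an exponential family whose natural parameter is proportional to $\theta_0$. Formula (2) is its one–sided $p$–value.

## 3. The limit model

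Let $V$ be positive definite. Let $\mathbb G$ be a continuous mean zero Gaussian process on $\mathbb R^d$ with covariance kernel $H$, and write $D(t)=H(t,t)$. We assume throughout that

$$H(t,s)=\{D(t)+D(s)-D(t-s)\}/2,\qquad D(at)=|a|D(t),\qquad D(t)>0\text{ for }t\ne0.\tag{4}$$

This is equation (18) of JPW together with nondegeneracy. It makes $e^{-D}$ the characteristic function of a symmetric 1–stable distribution. Therefore

$$D(t)=\int|\omega^\intercal t|\nu(d\omega)$$

for a finite measure $\nu$ on the unit sphere (Samorodnitsky and Taqqu, 1994, theorem 2.4.3).

The parameter of interest is $c^\intercal\theta_0$ for a fixed $c\neq0$. Let $b=V^{-1}c$ and

$$k(t)=\int\omega^\intercal b\,\operatorname{sgn}(\omega^\intercal t)\,\nu(d\omega).$$

Thus $k$ is odd, $|k|\le D(b)$, and $k=b^\intercal\partial_tD$ almost everywhere. For a probability density $\mu$ with finite mean, define $\mu_z$, $z\in\mathbb R$, by

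$$\partial_z\mu_z(t)=\mu_z(t)\int k(t-s)\mu_z(s)ds,\qquad\mu_0=\mu.\tag{5}$$

Lemma A.2 shows that this defines a flow on densities. Let $m_z$ be the mean of $\mu_z$ and put

$$w(z)=\exp\Big(-\frac2{\beta^2}\int_0^zc^\intercal m_y\,dy\Big).$$

We apply these definitions to

$$\mu(t)\propto\exp\{\beta\mathbb G(t)-t^\intercal Vt/2\},\qquad T=\frac1\beta\int t\mu(t)dt.\tag{6}$$

By theorem 1 of JPW, $T$ is the limit in distribution of $\sqrt{n/\alpha_n}(\hat\theta-\theta_0)$ if $\beta_n\to\beta\in(0,\infty)$.

**Theorem 1.** *For every $d$ and every $0<\beta<\infty$,*

*(i) if $f$ is continuously differentiable with bounded gradient then*

$$\mathbb E\{c^\intercal Tf(T)\}=\frac14\mathbb E\Big\{\partial f(T)^\intercal\iint(t-s)k(t-s)\mu(t)\mu(s)dtds\Big\};$$

*(ii) $\mathbb E\{\Psi(\mu_z)w(z)\}=\mathbb E\Psi(\mu)$ for every $z$ and every measurable $\Psi\ge0$;*

*(iii) $\int_{-\infty}^\infty w<\infty$ almost surely, and $P=\int_0^\infty w\big/\int_{-\infty}^\infty w$ is uniform on $(0,1)$ and independent of every function of $\mu$ that is constant along the flow.*

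Proof. See appendix B. □

Part (iii) says that inference based on $P$ is valid conditionally on the orbit. If $d=1$ and $c=1$ then $k=\kappa\operatorname{sgn}$, and part (i) gives the Gini formula

$$\mathbb V(T)=\frac\kappa4\,\mathbb E\iint|t-s|\mu(t)\mu(s)dtds.\tag{7}$$

## 4. Inference

Subtracting $g_i(\theta_0)$ from $g_i$ does not change (1), so we take $L_n(\theta_0)=Q(\theta_0)=0$. Let $a_n=\min(\alpha_n,\sqrt[3]n)$ and $r_n=\sqrt{n/a_n}$. Let $\bar\theta_n$ be defined like $\hat\theta$ with $Q$ in place of $L_n$.

**Assumption.** *$\alpha_n\to\infty$, and*

*A. $\theta_0$ is interior to a compact set $\Theta$, on which $Q$ is continuous and uniquely maximized at $\theta_0$; $Q$ is twice continuously differentiable near $\theta_0$ and $V>0$;*

*B. $\pi$ is nonnegative, bounded, zero outside $\Theta$, and continuous and positive at $\theta_0$;*

*C. the process $S_n(t)=\sqrt{na_n}(L_n-Q)(\theta_0+t/a_n)$, set to zero if $\theta_0+t/a_n\notin\Theta$, converges weakly to $\mathbb G$ in the topology of uniform convergence on compacta, and $\sup_t|S_n(t)|/(1+|t|)=O_p(1)$;*

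*D. $\sqrt{n/\alpha_n}(\bar\theta_n-\theta_0)\to0$;*

*E. $\hat k$ is odd and positively homogeneous of degree zero, $\sup|\hat k|=O_p(1)$, and $\int_{|t|\le1}|\hat k-k|=o_p(1)$.*

Assumptions A and B are as in JPW, and assumption C is the conclusion of their lemma B.2. Assumption D says that the bias is negligible. It is automatic if $\liminf\beta_n>0$, because $\bar\theta_n-\theta_0=o(1/\alpha_n)$. By equation (22) of JPW it also holds if $Q$ has three continuous derivatives, $\pi$ has one, and $\alpha_n/\sqrt[5]n\to\infty$.

Assumption E requires nothing beyond JPW's procedure. Under their assumptions N to P, the function $\hat D(t)=\hat H(t,t)$ is a seminorm that converges pointwise in probability to $D$. Gradients of convergent convex functions converge almost everywhere, so $\hat k=c^\intercal\hat V^{-1}\partial_t\hat D$ will do. If $d=1$ we take $c=1$ and $\hat k=\hat\kappa\operatorname{sgn}$ with $\hat\kappa>0$.

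Run (5) from $\hat\mu$ with $\hat k$ in place of $k$, and let $\hat\theta_z$ be the mean at time $z$. For $1\le L\le\infty$ define

$$\hat w(z,\tau)=\exp\Big\{-\frac{2n}{\alpha_n^2}\int_0^z(c^\intercal\hat\theta_y-\tau)dy\Big\},\qquad\hat P(\tau)=\frac{\int_0^{L\beta_n}\hat w(z,\tau)dz}{\int_{-L\beta_n}^{L\beta_n}\hat w(z,\tau)dz}.\tag{8}$$

Since $\hat w$ increases in $\tau$ for $z>0$ and decreases for $z<0$, $\hat P$ is nondecreasing. Let $\hat\tau_p=\inf\{\tau:\hat P(\tau)\ge p\}$.

If $d=1$ then (5) gives $\partial_z\hat F_z=-\hat\kappa\hat F_z(1-\hat F_z)$, so

$$\hat F_z=\hat F\big/\{\hat F+e^{\hat\kappa z}(1-\hat F)\}.\tag{9}$$

Integrating $\hat\theta_z-\tau=\int\{1-\hat F_z(\theta)-\mathbb 1(\theta<\tau)\}d\theta$ over $z$ shows that (8) with $L=\infty$ is (2). Here $\hat\theta_z$ is strictly increasing, so at most one half line has infinite integral. We set $\hat P=1$ if the positive one does and $\hat P=0$ if the negative one does.

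Let $\varphi,\Phi$ be the standard normal density and distribution function, and let $\phi_V$ be the $N(0,V^{-1})$ density. JPW's normal–theory variance is

$$\mathscr V=\iint ts^\intercal H(t,s)\phi_V(t)\phi_V(s)dtds.$$

**Theorem 2.** *Let assumptions A to E hold and let $0<p<1$.*

*(i) If $d=1$ and $L=\infty$ then, whatever the behavior of $\beta_n$,*

$$\hat P(\theta_0)\xrightarrow{d}U(0,1),\qquad\mathbb P(\theta_0\le\hat\tau_p)\to p,\qquad\hat\tau_p-\theta_0=O_p(1/r_n).$$

*(ii) If in (i) $\beta_n\to0$ then $\hat\tau_p=\hat\theta+\Phi^{-1}(p)\sqrt{\alpha_n\mathscr V/n}+o_p(1/r_n)$.*

*(iii) If in (i) $\beta_n\to\infty$ then $\sqrt[3]n(\hat\tau_{1-p}-\hat\tau_p)$ has a limit in distribution $\ell_p$. Let $\ell^e_p$ be the difference between the $1-p$ and $p$ quantiles of $\operatorname{argmax}_t\{\mathbb G(t)-Vt^2/2\}$. Then $\ell_p/\ell_p^e\to2^{-1/3}$ in probability as $p\downarrow0$.*

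*(iv) For any $d$, if $\beta_n\to\beta\in[0,\infty)$ then*

$$\lim_{L\to\infty}\limsup_{n\to\infty}\big|\mathbb P(c^\intercal\theta_0\le\hat\tau_p)-p\big|=0.$$

*For each finite $L$, $r_n(\hat\tau_p-c^\intercal\theta_0)$ has a limit distribution, and these limits are tight over $L$.*

Proof. See appendix C. □

We have no result for the sample pivot when $d\ge2$ and $\beta_n\to\infty$. Note also that for large $\beta_n$ formula (2) uses the far tails of $\hat F$, so $\hat F$ should then be computed by quadrature rather than from draws.

## 5. Normal approximations

Let $\varpi=3.14159\ldots$ Lemma A.3 shows that

$$c^\intercal\mathscr Vc=\frac1{2\sqrt\varpi}\int\frac{(\omega^\intercal b)^2}{\sqrt{\omega^\intercal V^{-1}\omega}}\nu(d\omega).\tag{10}$$

We compare this with

$$\sigma_c^2=\frac{H(V^{-1}c,V^{-1}c)\sqrt{c^\intercal V^{-1}c}}{2\sqrt\varpi}.\tag{11}$$

This is the normal–theory variance for $c^\intercal\theta$ in the scalar submodel that runs through $\theta_0$ in the direction $V^{-1}c$. By the Cauchy–Schwarz inequality $c^\intercal\mathscr Vc\le\sigma_c^2$, with equality if $d=1$. Put $\bar\sigma_c=(\varpi/3)^{1/4}\sigma_c\approx1.0116\,\sigma_c$.

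**Theorem 3.** *For every $d$ and every $0<\beta<\infty$,*

*(i) $\mathbb V(c^\intercal T)\le\sigma_c^2$ and $\mathbb E(T^\intercal VT)\le\operatorname{tr}(V\mathscr V)$;*

*(ii) $\mathbb E\psi(c^\intercal T)\le\mathbb E\psi(\bar\sigma_cN)$ for every convex $\psi$, where $N\sim N(0,1)$;*

*(iii) for every $x>0$,*

$$\mathbb P(|c^\intercal T|\ge x\bar\sigma_c)\le\frac{\varphi(x)}{\varphi(x)+x\{\Phi(x)-1/2\}}.\tag{12}$$

*Under assumptions A to D, whatever the behavior of $\beta_n$, the right hand side of (12) also bounds $\limsup_n\mathbb P\{|c^\intercal(\hat\theta-\theta_0)|\ge x\bar\sigma_c\sqrt{\alpha_n/n}\}$. Here $\bar\sigma_c$ may be replaced with a consistent estimator.*

Proof. See appendix D. □

So the interval $c^\intercal\hat\theta\pm1.96\,\sigma_c\sqrt{\alpha_n/n}$ has asymptotic coverage of at least 93.7%, and with 2.06 in place of 1.96 at least 95%. Unlike the scalar interval of theorem 2, it is too long by an order of magnitude if $\beta_n\to\infty$. We do not know whether the factor $(\varpi/3)^{1/4}$ can be removed.

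The second bound in part (i) is attained as $\beta\downarrow0$. The next theorem shows that the first is sharp too, however far $c^\intercal\mathscr Vc$ is below $\sigma_c^2$.

**Theorem 4.** *Let $0<\varrho<1$ and $c=(0,1)^\intercal$. There is a sequence of maximum score designs with $d=2$, and of values of $\beta$, along which*

$$c^\intercal\mathscr Vc/\sigma_c^2\to\varrho\qquad\text{and}\qquad c^\intercal T/\sigma_c\xrightarrow{d}N(0,1).$$

Proof. See appendix E. □

Along this sequence the asymptotic coverage of the nominal 95% interval based on the true $\mathscr V$ tends to $2\Phi(1.96\sqrt\varrho)-1$, which can be made arbitrarily small. The reason is that $\mathscr V$ counts on the quasi–posterior to average out noise in every direction. In a direction with much noise the quasi–posterior collapses, and that averaging is lost. Formula (11) relies only on averaging in the direction $V^{-1}c$.

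## 6. Applications

The following expressions come from those for $H$ and $V$ in section 6 of JPW.

[a] Inverse density: for a decreasing density $f$, $\kappa=-f(\theta_0)/f'(\theta_0)$.

[b] Inverse regression: for a decreasing regression function $\mathfrak m$, $\kappa=-\mathbb V(y|x=\theta_0)/\mathfrak m'(\theta_0)$. The regressor density cancels, so (2) needs no estimate of it.

[c] Quantiles with interval censoring: $\kappa=F_x(\theta_0)\{1-F_x(\theta_0)\}/f_x(\theta_0)$. The density of the observation times cancels.

[d] Maximum score: with index $\theta^\intercal x-x_0$ and conditional density $f(\cdot|x)$ of $x_0$,

$$k(t)=\mathbb E\{x^\intercal b\operatorname{sgn}(x^\intercal t)f(\theta_0^\intercal x|x)\}.$$

[e] Isotonic estimators: in JPW's scalar $\eta$ class, $\theta_0$ is chosen and the objective function depends on the unknown $\eta_0$. Compute (2) for each $\eta$ and retain those $\eta$ for which $p\le\hat P(\theta_0)\le1-p$. Coverage depends only on the statistic at $\eta_0$, so by theorem 2 it tends to $1-2p$.

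## References

Akin, E., and V. Losert (1984): "Evolutionary dynamics of zero-sum games," *Journal of Mathematical Biology*, 20, 231–258.

Banerjee, M., and J. Wellner (2001): "Likelihood ratio tests for monotone functions," *Annals of Statistics*, 29, 1699–1731.

Cattaneo, M., M. Jansson, and K. Nagasawa (2020): "Bootstrap-based inference for cube root asymptotics," *Econometrica*, 88, 2203–2219.

Chakraborty, M., and S. Ghosal (2021): "Coverage of credible intervals in nonparametric monotone regression," *Annals of Statistics*, 49, 1011–1028.

Chernozhukov, V., and H. Hong (2003): "An MCMC approach to classical estimation," *Journal of Econometrics*, 115, 293–346.

Cruzeiro, A. B. (1983): "Équations différentielles sur l'espace de Wiener et formules de Cameron–Martin non-linéaires," *Journal of Functional Analysis*, 54, 206–227.

Donati-Martin, C., H. Matsumoto, and M. Yor (2001): "Some absolute continuity relationships for certain anticipative transformations of geometric Brownian motions," *Publications of the RIMS*, 37, 295–326.

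Fisher, R. A. (1934): "Two new properties of mathematical likelihood," *Proceedings of the Royal Society A*, 144, 285–307.

Groeneboom, P. (1989): "Brownian motion with a parabolic drift and Airy functions," *Probability Theory and Related Fields*, 81, 79–109.

——— (2011): "Vertices of the least concave majorant of Brownian motion with parabolic drift," *Electronic Journal of Probability*, 16.

Han, D., G. Kobayashi, and S. Sugasawa (2026): "Robust Bayesian quantile regression: targeted and calibrated posterior inference," arXiv:2608.25186.

Hariya, Y. (2024): "Invariance of Brownian motion associated with exponential functionals," *Stochastic Processes and their Applications*, 167.

Herman, M. (1983): "Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2," *Commentarii Mathematici Helvetici*, 58, 453–502.

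Jessen, B., and H. Tornehave (1945): "Mean motions and zeros of almost periodic functions," *Acta Mathematica*, 77, 137–279.

Jun, S. J., J. Pinkse, and Y. Wan (2015): "Classical Laplace estimation for $\sqrt[3]n$–consistent estimators: improved convergence rates and rate–adaptive inference," *Journal of Econometrics*, 187, 201–216.

——— (2017): "Integrated score estimation," *Econometric Theory*, 33, 1418–1456.

Kim, J., and D. Pollard (1990): "Cube root asymptotics," *Annals of Statistics*, 18, 191–219.

Nourdin, I., and F. Viens (2009): "Density formula and concentration inequalities with Malliavin calculus," *Electronic Journal of Probability*, 14, 2287–2309.

Plackett, R. L. (1947): "Limits of the ratio of mean range to standard deviation," *Biometrika*, 34, 120–122.

Rotskoff, G., and E. Vanden-Eijnden (2019): "Dynamical computation of the density of states and Bayes factors using nonequilibrium importance sampling," *Physical Review Letters*, 122, 150602.

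Samorodnitsky, G., and M. Taqqu (1994): *Stable non-Gaussian random processes*. Chapman and Hall.

Saumard, A. (2019): "Weighted Poincaré inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one," *Bernoulli*, 25, 3978–4006.

Schulz, U., J. Villain, E. Brézin, and H. Orland (1988): "Thermal fluctuations in some random field models," *Journal of Statistical Physics*, 51, 1–27.

Takatsu, K., and A. K. Kuchibhotla (2025): "Honest inference for stochastic optimization," arXiv:2501.07772.

van der Vaart, A., and J. Wellner (1996): *Weak convergence and empirical processes*. Springer.

## Appendix A. Notation and Comments

The letter $C$ denotes finite constants and $*$ denotes convolution. The space of bounded continuous functions on $\mathbb R^d$ is $\mathscr C$, with norm $\|\cdot\|_\infty$. For a density $\mu$ and $h\in\mathscr C$, let $\mu^h=e^h\mu/\int e^h\mu$. We write

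$$\langle f(\Delta)\rangle_\mu=\iint f(t-s)\mu(t)\mu(s)dtds,\qquad\|x\|=\sup_t|x(t)|/(1+|t|).$$

By (4), the processes $\mathbb G(\cdot+s)-\mathbb G(s)$ and $\mathbb G(a\,\cdot)/\sqrt{|a|}$, $a\neq0$, are distributed like $\mathbb G$. Summing over dyadic shells gives $\mathbb E\|\mathbb G\|\le C\,\mathbb E\sup_{|t|\le1}|\mathbb G(t)|<\infty$. By Fernique's theorem, $\|\mathbb G\|$ has exponential moments of all orders.

**Lemma A.1.** *If $|x(t)|\le A+B|t|$ and $\mu\propto e^x\phi_V$ then $\int|t|^2\mu\le C(1+A+B^2)$, where $C$ depends only on $V$.*

Proof. Let $K=\int\mu\log(\mu/\phi_V)$. Two applications of Jensen's inequality give

$$K\le\int x(\mu-\phi_V)\le2A+B\Big(C+\int|t|\mu\Big),\qquad\frac14\int t^\intercal Vt\,\mu\le K+\log\int e^{t^\intercal Vt/4}\phi_V.$$

Now use $B|t|\le t^\intercal Vt/8+CB^2$. □

In particular, for $\mu$ in (6), $\int|t|\mu\le C(1+\|\mathbb G\|)$ has exponential moments of all orders.

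**Lemma A.2.** *Let $k$ be odd, measurable, and bounded by $\bar k$. Then (5) defines a flow on the densities with finite mean, with*

$$\mu_z\le e^{\bar k|z|}\mu,\qquad\partial_zm_z=\langle\Delta k(\Delta)\rangle_{\mu_z}/2.$$

*For $h_0\in\mathscr C$ we have $(\mu^{h_0})_z=\mu^{h_z}$, where $h_0\mapsto h_z$ is continuously differentiable on $\mathscr C$ with derivative of norm at most $e^{2\bar k|z|}$.*

Proof. The map $h\mapsto\mu^h$ from $\mathscr C$ to $\mathbb L^1$ is continuously differentiable, with derivative $g\mapsto(g-\int g\mu^h)\mu^h$. So $h\mapsto k*\mu^h$ is a continuously differentiable vector field on $\mathscr C$. It is bounded by $\bar k$ and its derivative is bounded by $2\bar k$. The equation $\partial_zh_z=k*\mu^{h_z}$ therefore has a global solution, with the stated dependence on $h_0$.

Since $k$ is odd, $\langle k(\Delta)\rangle=0$ under every density, so $\mu^{h_z}$ solves (5). The right hand side of (5) is Lipschitz on bounded subsets of $\mathbb L^1$. This gives uniqueness, continuity in $\mu$, and $(\mu_y)_z=\mu_{y+z}$. The bound on $\mu_z$ is immediate from (5), and the formula for $\partial_zm_z$ follows by symmetrizing in $(t,s)$. □

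**Lemma A.3.** *$c^\intercal\mathscr Vc=\langle c^\intercal\Delta\,k(\Delta)\rangle_{\phi_V}/4$, and (10) holds.*

Proof. Let $t,s$ be independent draws from $\phi_V$. Then $\Delta=t-s$ is $N(0,2V^{-1})$ and independent of $t+s$. By (4) and Stein's lemma,

$$c^\intercal\mathscr Vc=-\tfrac12\mathbb E\{c^\intercal t\,c^\intercal s\,D(\Delta)\}=\tfrac18\mathbb E\big[\{(c^\intercal\Delta)^2-2c^\intercal b\}D(\Delta)\big]=\tfrac14\mathbb E\{c^\intercal\Delta\,k(\Delta)\}.$$

Finally, $\mathbb E\{c^\intercal\Delta\operatorname{sgn}(\omega^\intercal\Delta)\}=2\omega^\intercal b/\sqrt{\varpi\,\omega^\intercal V^{-1}\omega}$. □

## Appendix B. Theorem 1

Call a measurable functional $\Lambda$ of densities with finite mean *regular* if, for every such $\mu$, the map $h\mapsto\Lambda(\mu^h)$ has a Fréchet derivative $\Lambda'(\mu)$ at $0\in\mathscr C$ and

$$|\Lambda(\mu)|+\|\Lambda'(\mu)\|_{\rm op}\le C\exp\Big(C\int|t|\mu\Big).$$

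**Lemma B.1.** *For regular $\Lambda$ and $\mu$ as in (6), $\mathbb E\{\Lambda(\mu)c^\intercal m_0\}=(\beta^2/2)\,\mathbb E\,\Lambda'(\mu)[k*\mu]$.*

Proof. For $0<\epsilon\le1$ let $\chi_\epsilon$ be a smooth even density supported on $\{|t|\le\epsilon\}$. Let $\mathbb G_\epsilon=\mathbb G*\chi_\epsilon$, so that $\|\mathbb G_\epsilon\|\le2\|\mathbb G\|$. Let $\tilde\mu$ be the density in (6) with $\mathbb G_\epsilon$ in place of $\mathbb G$, and let $\tilde m$ be its mean.

Put $N_s=b^\intercal\partial_s\mathbb G_\epsilon(s)$, which is bounded in absolute value by $C_\epsilon\|\mathbb G\|(1+|s|)$. Since $\int b^\intercal\partial_s\tilde\mu=0$ and $Vb=c$,

$$c^\intercal\tilde m=\beta\int N_s\tilde\mu(s)ds.\tag{13}$$

Let $k_1=k*\chi_\epsilon$ and $k_2=k_1*\chi_\epsilon$. Both are odd, bounded, and Lipschitz. By (4),

$$h^s(t)=\operatorname{Cov}\{N_s,\mathbb G(t)\}=\{k_1(t-s)+k_1(s)\}/2.$$

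Differentiating the Cameron–Martin formula gives

$$\mathbb E\{N_sY(\mathbb G)\}=\mathbb E\,\partial_aY(\mathbb G+ah^s)\big|_{a=0},$$

provided that $Y(\mathbb G+ah^s)$ and its derivative in $a$ have a square integrable bound for $|a|\le1$. This holds for $Y=\Lambda(\mu)\tilde\mu(s)$, because $h^s$ is bounded, $\Lambda$ is regular, and $\tilde\mu(s)\le\phi_V(s)\exp\{C\|\mathbb G\|(1+|s|)\}$. Constants added to $\mathbb G$ affect neither density, so

$$\mathbb E\{N_s\Lambda(\mu)\tilde\mu(s)\}=\frac\beta2\mathbb E\Big(\tilde\mu(s)\Lambda'(\mu)[k_1(\cdot-s)]+\Lambda(\mu)\tilde\mu(s)\Big\{k_2(0)-\int k_2(t-s)\tilde\mu(t)dt\Big\}\Big).$$

Integrate over $s$, using lemma A.1 to justify Fubini's theorem. The second term vanishes because $k_2$ is odd. By (13),

$$\mathbb E\{\Lambda(\mu)c^\intercal\tilde m\}=\frac{\beta^2}2\mathbb E\,\Lambda'(\mu)[k*\chi_\epsilon*\tilde\mu].$$

As $\epsilon\downarrow0$, almost surely $\tilde m\to m_0$ and $\chi_\epsilon*\tilde\mu\to\mu$ in $\mathbb L^1$. Hence $k*\chi_\epsilon*\tilde\mu\to k*\mu$ in $\mathscr C$. Lemma A.1 and dominated convergence complete the proof. □

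**Proof of theorem 1.** For (i), take $\Lambda(\mu)=f(\int t\mu/\beta)$ in lemma B.1. By lemma A.2,

$$\Lambda'(\mu)[k*\mu]=\partial f(T)^\intercal\langle\Delta k(\Delta)\rangle_\mu/(2\beta).$$

For (ii), write $w_\mu$ for $w$ and note that

$$w_\mu(y+z)=w_\mu(y)w_{\mu_y}(z).\tag{14}$$

First let $\Psi(\mu)=f(\int g_1\mu,\ldots,\int g_j\mu)$, where $g_1,\ldots,g_j\in\mathscr C$ and $f$ is bounded with bounded continuous gradient. By lemma A.2, $\Lambda_z(\mu)=\Psi(\mu_z)w_\mu(z)$ is regular, with constants that are locally uniform in $z$. By (14), $\Lambda_{z+y}(\mu)=\Lambda_z(\mu_y)w_\mu(y)$. Differentiating at $y=0$ gives

$$\partial_z\Lambda_z(\mu)=\Lambda_z'(\mu)[k*\mu]-2\beta^{-2}c^\intercal m_0\Lambda_z(\mu).$$

The right hand side has mean zero by lemma B.1, so $\mathbb E\Lambda_z(\mu)$ does not depend on $z$. These $\Psi$ form an algebra that generates the Borel sets of $\mathbb L^1$, so the monotone class theorem gives (ii).

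For (iii), let $I(\mu)=\int w_\mu$ and $\Xi(\mu)=\int b^\intercal t\,\varphi_d(t)\log\mu(t)dt$, where $\varphi_d$ is the standard normal density on $\mathbb R^d$. Since

$$\int b^\intercal t\operatorname{sgn}\{\omega^\intercal(t-s)\}\varphi_d(t)dt=2\omega^\intercal b\,\varphi(\omega^\intercal s),$$

we have

$$\partial_z\Xi(\mu_z)=2\iint(\omega^\intercal b)^2\varphi(\omega^\intercal s)\nu(d\omega)\mu_z(s)ds>0.$$

So $\gamma(\mu)=\partial_z\arctan\Xi(\mu_z)|_{z=0}$ is positive and $\int\gamma(\mu_z)dz\le\varpi$. Apply (ii) with $\Psi(\mu)=\gamma(\mu_{-z})$ and integrate over $z$ to obtain

$$\mathbb E\{\gamma(\mu)I(\mu)\}=\int\mathbb E\gamma(\mu_{-z})dz\le\varpi.$$

Hence $I(\mu)<\infty$ almost surely.

By (14), $I(\mu_z)=I(\mu)/w_\mu(z)$ and $P(\mu_z)=\int_z^\infty w_\mu/I(\mu)$. Let $f\geq0$ be measurable and let $A\ge0$ be constant along the flow. A change of variable gives

$$A(\mu)\int_0^1f=\int A(\mu_z)f\{P(\mu_z)\}\frac{w_\mu(z)}{I(\mu)}dz.$$

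Apply (ii) with $\Psi(\mu)=A(\mu)f\{P(\mu)\}/I(\mu_{-z})$. It shows that the integrand has expectation

$$\mathbb E\big[A(\mu)f\{P(\mu)\}w_\mu(-z)/I(\mu)\big].$$

Integrating over $z$ yields $\mathbb EA\cdot\int_0^1f=\mathbb E\{Af(P)\}$. □

## Appendix C. Theorem 2

It suffices to argue along subsequences on which $\beta_n\to\beta\in[0,\infty]$. We use Prohorov's theorem and the almost sure representation theorem (van der Vaart and Wellner, 1996, theorems 1.3.9 and 1.10.4). They let us suppose that almost surely $S_n\to\mathbb G$ locally uniformly, $\|S_n\|$ and $\|\hat k\|_\infty$ are bounded, and $\hat k\to k$ locally in $\mathbb L^1$. We fix such a sample path, on which constants may depend. By assumption A there is a $q>0$ with $Q(\theta)\le-q|\theta-\theta_0|^2$ on $\Theta$.

Define

$$(\tilde r_n,s_n)=\begin{cases}(\sqrt{n/\alpha_n},\ \beta_n),&\beta<\infty,\\(\sqrt[3]n,\ \alpha_n^2n^{-2/3}),&\beta=\infty,\end{cases}\qquad M_n(y)=\tilde r_nc^\intercal(\hat\theta_{s_ny}-\theta_0).$$

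In both cases $\tilde r_n/r_n$ has a positive finite limit and $ns_n=\alpha_n^2\tilde r_n$. Hence

$$\hat w(s_ny,\ c^\intercal\theta_0+u/\tilde r_n)=\exp\Big(2uy-2\int_0^yM_n\Big).\tag{15}$$

**Lemma C.1.** *If $\beta<\infty$ then $M_n\to M$ locally uniformly. If $\beta>0$ then $M(y)=c^\intercal m_{\beta y}/\beta$, computed from a copy of $\mathbb G$. If $\beta=0$ then $M(y)=c^\intercal T_0+2yc^\intercal\mathscr Vc$, where $T_0=\int t\,\mathbb G\phi_V\sim N(0,\mathscr V)$.*

Proof. In the variable $t=\alpha_n(\theta-\theta_0)$ the quasi–posterior is $\mu^n\propto\pi_n\exp(\beta_n\tilde S_n+Q_n)$, where

$$\pi_n(t)=\pi(\theta_0+t/\alpha_n),\qquad Q_n(t)=\alpha_n^2Q(\theta_0+t/\alpha_n),\qquad\tilde S_n(t)=\sqrt{\alpha_n/a_n}\,S_n(a_nt/\alpha_n).$$

Since $\alpha_n/a_n$ converges, $\tilde S_n$ converges locally uniformly to a copy of $\mathbb G$. By dominated convergence $\int(1+|t|)|\mu^n-\mu|\to0$, where $\mu=\phi_V$ if $\beta=0$.

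By (5) and lemma A.2, for $z\ge0$,

$$\int|\mu_z^n-\mu_z|\le\int|\mu^n-\mu|+\int_0^z\Big\{2\|\hat k\|_\infty\int|\mu^n_y-\mu_y|+e^{2D(b)y}\big\langle|\hat k-k|(\Delta)\big\rangle_\mu\Big\}dy,$$

and similarly for $z\le0$. Gronwall's inequality and the bound $\mu_z^n\le e^{C|z|}\mu^n$ give $\int(1+|t|)|\mu^n_z-\mu_z|\to0$, locally uniformly in $z$. This proves the claim for $\beta>0$.

If $\beta=0$, it also shows by lemmas A.2 and A.3 that $M_n'\to2c^\intercal\mathscr Vc$ locally uniformly. Further,

$$\tilde r_n(\hat\theta-\theta_0)=\frac{\int t\pi_ne^{Q_n}(e^{\beta_n\tilde S_n}-1)/\beta_n+\tilde r_n(\bar\theta_n-\theta_0)\int\pi_ne^{Q_n}}{\int\pi_ne^{\beta_n\tilde S_n+Q_n}}.$$

This tends to $T_0$ by assumption D and dominated convergence. □

**Lemma C.2.** *If $\beta=\infty$ then $\sqrt[3]n(\hat\theta-\theta_0)$ is bounded. If also $d=1$, let*

$$X(t)=\mathbb G(t)-Vt^2/2,\qquad R(t)=\max_{s\le t}X(s)-\max_{s\ge t}X(s),\qquad M(y)=\inf\{t:R(t)\ge\kappa y\}.$$

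*Then $M_n(y)\to M(y)$ for all but countably many $y$.*

Proof. In the variable $t=\sqrt[3]n(\theta-\theta_0)$ the quasi–posterior is $\mu^n\propto\pi_ne^{s_nX_n}$. Here $s_n\to\infty$, and locally uniformly $\pi_n\to\pi(\theta_0)$ and $X_n(t)\to\mathbb G(t)-t^\intercal Vt/2$. Also $X_n(t)\le C-q|t|^2/2$ wherever $\pi_n>0$. For large $n$, $X_n\ge-1$ on a fixed ball, so

$$\mu^n(t)\le\exp\{s_n(C-q|t|^2/2)\}.\tag{16}$$

This proves the first claim.

Let $d=1$ and let $F^n$ be the distribution function of $\mu^n$. Laplace's method on the two half lines gives

$$s_n^{-1}\log\big[F^n(t)/\{1-F^n(t)\}\big]\to R(t).$$

By (9), $F^n_{s_ny}(t)\to\mathbb 1\{R(t)>\kappa y\}$ whenever $R(t)\ne\kappa y$. The function $R$ is continuous and nondecreasing, with $R(t)\sim Vt|t|/2$ as $|t|\to\infty$. So for all but countably many $y$, $\mu^n_{s_ny}$ converges weakly to the point mass at $M(y)$. Its mean converges too, by (16) and the bound $\mu^n_{s_ny}\le e^{Cs_n|y|}\mu^n$. □

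**Proof of theorem 2.** With $M$ as in the lemmas, define

$$P_L(u)=\frac{I_L^+(u)}{I_L^+(u)+I_L^-(u)},\qquad I_L^\pm(u)=\int_{0<\pm y<L}\exp\Big(2uy-2\int_0^yM\Big)dy.$$

If $0<\beta<\infty$ then $P_\infty(0)$ is the variable $P$ of theorem 1, and hence uniform. If $\beta=0$ then completing the square gives

$$P_\infty(u)=\Phi\{(u-c^\intercal T_0)/\sqrt{c^\intercal\mathscr Vc}\},\tag{17}$$

so $P_\infty(0)$ is again uniform.

Let $d=1$. Each $M_n$ is nondecreasing. Also $M(y)\to\pm\infty$ as $y\to\pm\infty$, which for $0<\beta<\infty$ follows from the analog of (9). Hence (15) converges pointwise and is bounded by $Ce^{-|y|}$ for large $n$. Thus

$$\hat P(\theta_0+u/\tilde r_n)\to P_\infty(u)\quad\text{for every }u.$$

The limit is continuous and increases strictly from zero to one, so $\tilde r_n(\hat\tau_p-\theta_0)\to P_\infty^{-1}(p)$.

To see that $P_\infty(0)$ is uniform when $\beta=\infty$, apply the proof of lemma C.2 and the preceding paragraph to the densities proportional to $e^{sX}$, with $s\to\infty$ and $\hat\kappa=\kappa$. After multiplying $t$ by $\sqrt s$, such a density is distributed like (6) with $\beta=s^{3/4}$, and (15) at $u=0$ becomes $w(sy)$. So $P_\infty(0)$ is an almost sure limit of variables that are uniform by theorem 1. This proves (i), and (17) gives (ii).

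For (iii), $\ell_p=P_\infty^{-1}(1-p)-P_\infty^{-1}(p)$. Since $R(t)\sim Vt^2/2$, we have $M(y)\sim\sqrt{2\kappa y/V}$ as $y\to\infty$. So as $u\to\infty$,

$$\log I_\infty^+(u)\sim\max_{y>0}\Big(2uy-\frac43\sqrt{2\kappa/V}\,y^{3/2}\Big)=\frac{Vu^3}{3\kappa},\qquad\log I^-_\infty(u)=O(\log u).$$

The other tail is symmetric, so $\ell_p\sim2\{3\kappa\log(1/p)/V\}^{1/3}$ almost surely. The maximizer of $X$ is $(4\kappa/V)^{1/3}$ times a Chernoff variable, whose log tail probability at $x$ is asymptotic to $-2x^3/3$ (Groeneboom, 1989). Therefore $\ell_p^e\sim2\{6\kappa\log(1/p)/V\}^{1/3}$.

For (iv), lemma C.1 and (15) give $\hat P(c^\intercal\theta_0+u/\tilde r_n)\to P_L(u)$ for finite $L$. Both functions are continuous and increase strictly from zero to one. So $\tilde r_n(\hat\tau_p-c^\intercal\theta_0)\to P_L^{-1}(p)$, and $c^\intercal\theta_0\le\hat\tau_p$ if and only if $\hat P(c^\intercal\theta_0)\le p$. The coverage claim follows because $P_L(0)\to P_\infty(0)$ as $L\to\infty$.

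Finally, for $u\ge0$ we have $I^-_L(u)\le I^-_\infty(0)<\infty$, while $I_L^+(u)\ge I_1^+(u)\to\infty$ as $u\to\infty$. The case $u\le0$ is symmetric. So $P_L^{-1}(p)$ is bounded over $L\ge1$. □

## Appendix D. Theorem 3

Let $v=c^\intercal V^{-1}c$ and define the entire function

$$Z(\lambda)=\int\exp\{\lambda c^\intercal t+\beta\mathbb G(t)-t^\intercal Vt/2\}dt.$$

For real $y$, the substitution $t=s+yb$ gives

$$Z(\lambda+y)=\exp\{\lambda yv+y^2v/2+\beta\mathbb G(yb)\}Z^y(\lambda).\tag{18}$$

Here $Z^y$ is computed from $\mathbb G(\cdot+yb)-\mathbb G(yb)$ and is hence distributed like $Z$.

**Lemma D.1.** *If $W$ is the variance of $c^\intercal t$ under $\mu$ then $\mathbb E(W|c^\intercal T)=v$.*

Proof. Let $U(y)=Z'(y)/Z(y)-yv$, so that $U(0)=\beta c^\intercal T$ and $U'(0)=W-v$. By (18), the distribution of $U(y)$ does not depend on $y$. Let $f$ have a bounded continuous derivative. Lemma A.1 allows us to differentiate $\mathbb Ef\{U(y)\}$ at zero, which gives $\mathbb E[f'\{U(0)\}(W-v)]=0$. □

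**Lemma D.2.** *$\mathbb E\langle|c^\intercal\Delta|\rangle_\mu\le2\sqrt{v/\varpi}$.*

Proof. Let $A(\lambda)=\mathbb E\log|Z(\lambda)|\in[-\infty,\infty)$. The function $\log|Z|$ is subharmonic and bounded above by $C(1+\|\mathbb G\|+|\lambda|)^2$. So $A$ is upper semicontinuous by Fatou's lemma and has the submean property by Fubini's theorem. Also $A(0)>-\infty$ by Jensen's inequality. Thus $A$ is subharmonic.

By (18), $A(y+iu)=A(iu)+vy^2/2$. Therefore the subharmonic function

$$A(\lambda)-\operatorname{Re}(v\lambda^2/2)=A(iu)+vu^2/2,\qquad\lambda=y+iu,$$

depends only on $u$. It is even in $u$ by conjugation. Its radial mollifications are smooth, subharmonic, and functions of $u$ alone, so they are convex and even and have their minimum at zero. They decrease to the function itself. Hence $A(iu)-A(0)\ge-vu^2/2$, and by Jensen's inequality

$$\mathbb E\langle\cos(uc^\intercal\Delta)\rangle_\mu=\mathbb E|Z(iu)/Z(0)|^2\ge e^{-vu^2}.$$

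Since $|x|=\varpi^{-1}\int(1-\cos ux)u^{-2}du$,

$$\mathbb E\langle|c^\intercal\Delta|\rangle_\mu\le\frac1\varpi\int\frac{1-e^{-vu^2}}{u^2}du=2\sqrt{v/\varpi}.\qquad\square$$

**Proof of theorem 3.** Let $\Gamma=\langle c^\intercal\Delta\,k(\Delta)\rangle_\mu/4$, so that $\Gamma\le D(b)\langle|c^\intercal\Delta|\rangle_\mu/4$. By part (i) of theorem 1, $c^\intercal T$ has mean zero and variance $\mathbb E\Gamma$. By lemma D.2, $\mathbb E\Gamma\le\sigma_c^2$.

Next apply part (i) of theorem 1 with $f(T)=T_j$ and $c$ equal to column $j$ of $V$, and sum over $j$. Then apply lemma D.2 with $c=\omega$. This gives

$$\mathbb E(T^\intercal VT)=\frac14\int\mathbb E\langle|\omega^\intercal\Delta|\rangle_\mu\,\nu(d\omega)\le\frac1{2\sqrt\varpi}\int\sqrt{\omega^\intercal V^{-1}\omega}\,\nu(d\omega).$$

The right hand side is $\operatorname{tr}(V\mathscr V)$ by (10), which proves (i).

Let $F$ be the distribution function of $c^\intercal t$ under $\mu$. As in Plackett (1947), the Cauchy–Schwarz inequality gives

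$$\langle|c^\intercal\Delta|\rangle_\mu=2\operatorname{Cov}_\mu\{c^\intercal t,\ 2F(c^\intercal t)-1\}\le2\sqrt{W/3}.$$

By lemma D.1 and Jensen's inequality, $\mathbb E(\Gamma|c^\intercal T)\le D(b)\sqrt v/(2\sqrt3)=\bar\sigma_c^2$. So by part (i) of theorem 1, $Y=c^\intercal T/\bar\sigma_c$ satisfies

$$\mathbb E\{Yf(Y)\}\le\mathbb Ef'(Y)\quad\text{whenever $f'$ is nonnegative, bounded, and continuous.}\tag{19}$$

Let $\psi$ be convex with two bounded continuous derivatives, and let $N$ be independent of $Y$. For $0<a<1$ put $Y_a=\sqrt aY+\sqrt{1-a}N$. By (19) and Stein's lemma,

$$\partial_a\mathbb E\psi(Y_a)=\frac{\mathbb E\{Y\psi'(Y_a)\}}{2\sqrt a}-\frac{\mathbb E\{N\psi'(Y_a)\}}{2\sqrt{1-a}}\le0.$$

So $\mathbb E\psi(Y)\le\mathbb E\psi(N)$. Mollification extends this to Lipschitz convex functions, and monotone convergence extends it to all convex functions. This proves (ii).

For (iii), let $f(y)=\{\Phi(y)-1/2\}/\varphi(y)$ on $[-x,x]$, extended continuously by constants. Then $f'(y)=1+yf(y)$ for $|y|<x$. Approximate $f'\mathbb 1(|y|<x)$ from below by nonnegative continuous functions and use (19) to obtain

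$$\mathbb E\{Yf(Y)\}\le\mathbb E\big[\{1+Yf(Y)\}\mathbb 1(|Y|<x)\big].$$

Hence $xf(x)\mathbb P(|Y|\ge x)\le\mathbb P(|Y|<x)$, which is (12).

For the last claim, take a subsequence on which $\beta_n\to\beta$. By lemmas C.1 and C.2, $\sqrt{n/\alpha_n}\,c^\intercal(\hat\theta-\theta_0)/\bar\sigma_c$ converges in distribution. The limit is $Y$ if $0<\beta<\infty$, mean zero normal with variance at most one if $\beta=0$, and zero if $\beta=\infty$. Each limit satisfies (19) and hence the bound in (12). Apply the portmanteau theorem, together with Slutsky's theorem if $\bar\sigma_c$ is estimated. □

## Appendix E. Theorem 4

**Proof of theorem 4.** Let $\bar\varrho=\sqrt{1-\varrho^2}$ and $\delta>0$. Let $x$ take the values

$$\omega_1=(1,0)^\intercal,\qquad\omega_2=(\bar\varrho,\varrho)^\intercal,\qquad\omega_3=(0,1)^\intercal$$

with probabilities $p_j$ proportional to $1,\delta^2,\delta^4$. Let $x_0$ be mean zero normal and independent of $x$, with density $f_0=1+\delta^2+\delta^4$ at zero. Given $x=\omega_j$ and $x_0$, let $\varepsilon$ be $N(0,\varsigma_j^2)$.

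Take $\theta_0=0$, the outcome $y=\mathbb 1(\theta_0^\intercal x-x_0+\varepsilon\ge0)$, and the score $(2y-1)\mathbb 1(\theta^\intercal x\ge x_0)$. This is example [f] of JPW, with

$$D(t)=f_0\sum_jp_j|\omega_j^\intercal t|,\qquad V=2\varphi(0)f_0\sum_jp_j\omega_j\omega_j^\intercal/\varsigma_j.$$

Assumption C holds because $S_n$ is a sum of three scalar local empirical processes of the kind treated in section 6 of JPW.

Choose the $\varsigma_j$ such that $V=I+\delta^4\omega_2\omega_2^\intercal$. For independent two–sided Brownian motions $B_1,B_2,B_3$ we can then write

$$\mathbb G(t)=B_1(t_1)+\delta B_2(\omega_2^\intercal t)+\delta^2B_3(t_2).$$

Since $b=c+O(\delta^4)$, equations (10) and (11) give

$$c^\intercal\mathscr Vc\sim\frac{\delta^2\varrho^2}{2\sqrt\varpi},\qquad\sigma_c^2\sim\frac{\delta^2\varrho}{2\sqrt\varpi}\qquad\text{as }\delta\downarrow0.$$

Fix $\beta$ and let $\mu^1(t_1)\propto\exp\{\beta B_1(t_1)-t_1^2/2\}$. At $\delta=0$ the density in (6) is $\mu^1(t_1)\varphi(t_2)$ and $T_2=0$. Differentiating in $\delta$ under the integrals shows that almost surely

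$$T_2/\delta\to\iint t_2B_2(\bar\varrho t_1+\varrho t_2)\varphi(t_2)\mu^1(t_1)dt_2dt_1.$$

The inner integral equals $\int\varphi\{(u-\bar\varrho t_1)/\varrho\}dB_2(u)$. So given $B_1$, the limit is mean zero normal with variance $\varrho K_\beta/(2\sqrt\varpi)$, where

$$K_\beta=\big\langle\exp\{-\bar\varrho^2\Delta^2/(4\varrho^2)\}\big\rangle_{\mu^1}.$$

Thus $T_2/\sigma_c\xrightarrow{d}\sqrt{K_\beta}N$ as $\delta\downarrow0$, with $N$ standard normal and independent of $K_\beta$.

It remains to show that $K_\beta\to1$ in probability as $\beta\to\infty$. For $\epsilon>0$, the variable $A_\epsilon=\sup_t\{|B_1(t)|-\epsilon|t|\}$ has finite mean. By (7) and lemma A.1,

$$\mathbb E\langle|\Delta|\rangle_{\mu^1}=\frac4{\beta^2}\mathbb E\Big(\int t\mu^1\Big)^2\le C\big(\beta^{-2}+\beta^{-1}\mathbb EA_\epsilon+\epsilon^2\big).$$

Let $\beta\to\infty$ and then $\epsilon\downarrow0$. This gives $\mathbb E\langle|\Delta|\rangle_{\mu^1}\to0$ and hence $K_\beta\to1$ in probability. Any sequence with $\beta\to\infty$ and $\delta\downarrow0$ sufficiently fast has the stated properties. □
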